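# Error Analysis of Extended Interface Physics-Informed Neural Networks through Topological Changes of the Interface

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended interface physics-informed neural network (XI-PINN) of Bi, Deng and Zhu solves parabolic moving interface problems with the help of a level set function. Their error estimate concerns a modified loss, a continuous solution with an $H^4$ lifting, and an interface that stays smooth. We prove an error estimate for the loss that is actually trained. It allows arbitrary square-integrable data, including a jump of the solution, and interfaces that merge, split, nucleate or vanish. The stability constant depends on the interface only through $C^2$ bounds and space-time nondegeneracy of the level set function. Under mild further assumptions, the gradient is controlled with the optimal weight. For a fixed class of tanh networks, the statistical error $(\log N/N)^{1/2}$ is replaced by a term that is zero outside an event of exponentially small probability.

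## 1. Introduction

Diffusion in a medium made of two materials leads to an equation whose coefficient jumps across a moving surface. A main reason for describing this surface by a level set function is that the description survives when components merge or disappear. At such moments the curvature and the normal velocity may be unbounded, so estimates based on a smooth reference configuration are unavailable.

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. A function $\phi$ defines the phases $\Omega^\pm(t)=\{x\in\Omega:\pm\phi(x,t)>0\}$ and the interface $\Gamma(t)=\{x\in\Omega:\phi(x,t)=0\}$. For $0<t<T$ we study

$$
\begin{aligned}
\partial_tu-\nabla\cdot(\beta\nabla u)&=f &&\text{in }\Omega^\pm(t),\\
u=g\ \text{ on }\partial\Omega,\qquad u(\cdot,0)&=u_0&&\text{in }\Omega,\\
[\beta\nabla u\cdot\mathbf n]=h_N,\qquad [u]&=h_D&&\text{on }\Gamma(t).
\end{aligned}\tag{1.1}
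$$

Here $\beta$ equals a constant $\beta^\pm>0$ in $\Omega^\pm(t)$, $[u]=u^+-u^-$, and $\mathbf n=\nabla\phi/|\nabla\phi|$.

Bi, Deng and Zhu [1] approximate $u$ by a single network that receives $|\phi|$ or $\operatorname{sign}\phi$ as an additional input, a device from [7, 15]. Their Theorems 3.2 and 3.6 give, with high probability,

$$
\|u-\hat v\|_{L^2(0,T;H^1(\Omega))}^2\lesssim\inf_{\tilde v\in\mathcal H}\|\tilde v-\tilde u\|_{H^4}^2+\mathcal E_{\rm opt}+C_{\mathcal H}\sqrt{\frac{\log N}{N}}.\tag{1.2}
$$

In this estimate $\mathcal H$ is the network class, $\hat v$ is the computed solution, and $N$ is the smallest of the sample sizes. It requires $h_D=0$, a smooth $\Gamma(t)$ at all times, and a lifting $\tilde u\in H^4$ of $u$. As noted in [1], it also requires derivatives of the boundary and initial residuals that the implemented loss does not contain.

Other analyses of neural methods for moving interfaces [17, 18, 19] bound the error by the training loss and quadrature errors, for solutions that are regular in each phase. For problems without an interface, Zeinhofer, Masri and Mardal [16] treat $L^2$ boundary penalties by duality and identify the resulting loss of regularity. The closest work on topological changes is due to Olshanskii and Reusken and concerns one phase. They analyze a finite element method under assumptions that admit splitting, but not merging, at a nondegenerate critical point of $\phi$ [13]. They also prove well-posedness through transitions for homogeneous Dirichlet data [14]. These results do not cover transmission problems with $L^2$ jump data, which are what a collocation loss produces.

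On the statistical side, localization gives rates of order $1/N$ for PINNs [10]. A restricted isometry property implies quasi-optimality of nonlinear least squares [2]. Grohs and Trödler [5] obtain stable sampling of tanh networks on compact sets of full-rank parameters.

Our main result, Theorem 3.11, has the form

$$
\mathbb E\|u-\hat v\|_*^2\lesssim\mathcal E_{\rm approx}+\mathbb E\,\mathcal E_{\rm opt}+C_{\mathcal H}e^{-N/C_{\mathcal H}}.\tag{1.3}
$$

It improves (1.2) in four ways.

1. It holds for the implemented loss and allows $h_D\neq0$. The norm consists of the $L^2$ norm and a weighted gradient norm. For the modified loss of [1], it is the full norm in (1.2).
2. It holds through topological changes. The spatial critical points of $\phi$ on the interface need not be isolated or nondegenerate, and the direction of motion is unrestricted.
3. No regularity of $u$ is assumed. The method converges for all $L^2$ data, provided that a bounded weight is placed on the flux residual when critical points are present.
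4. For fixed $\mathcal H$, of any depth, the statistical term is exponentially small.

The main tool is a weighted second-order estimate for the adjoint problem. Its weight $|\nabla\phi|$ vanishes at topological changes, but the same factor multiplies the flux in the space-time Green formula, so nothing is lost.

Section 2 describes the method and the assumptions. Section 3 contains the error analysis. Section 4 gives examples on the scope and sharpness of the results, and Section 5 concludes.

## 2. The XI-PINN method

### 2.1. DNNs

Let $\mathcal H=\mathcal H(L,N_\theta,B)$ be the class of tanh networks $\tilde v_\theta:\mathbb R^{d+2}\to\mathbb R$ of depth $L\ge2$ with at most $N_\theta$ nonzero parameters, each bounded by $B\ge1$. All hidden widths may be taken equal to $N_\theta$. If $p$ is the resulting number of parameter entries, then $\theta$ ranges over the compact set

$$\Theta=\{\theta\in[-B,B]^p:|\theta|_{\ell^0}\le N_\theta\}.$$

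### 2.2. The level set function

Put $Q=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$, $Q^\pm=Q\cap\{\pm\phi>0\}$ and $\Gamma=Q\cap\{\phi=0\}$. We write $\nabla$ for the spatial gradient, and

$$D=(\nabla,\partial_t),\qquad\omega=|\nabla\phi|,\qquad\rho=\operatorname{dist}(x,\partial\Omega).$$

The following assumption is in force throughout.

**(H1)** The set $\Gamma(0)$ has Lebesgue measure zero, and for some $K\ge1$,

$$\|\phi\|_{C^2(\mathbb R^{d+1})}\le K,\qquad\phi\ge1/K\ \text{ on }\Sigma,\qquad|\phi|+|D\phi|\ge1/K\ \text{ in }Q.$$

Thus $\Gamma$ is a $C^2$ hypersurface in space-time, with surface measure $dS$ and unit normal $(\nu_x,\nu_t)=D\phi/|D\phi|$. On $\Gamma$, the functions $|\nu_x|$ and $\omega$ are comparable. The critical set $\Gamma_c=\Gamma\cap\{\omega=0\}$ may even have positive surface measure. We set $\mathbf n=0$ and $h_N=0$ there.

We call the motion *regular* if $\omega>0$ on $\overline\Gamma$. This is the situation considered in [1]. A second assumption is used only to obtain the optimal weight.

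**(H2)** The domain $\Omega$ satisfies a uniform exterior ball condition, as convex and $C^{1,1}$ domains do, and $\beta^+\ne\beta^-$. Moreover, either the motion is regular, or $\phi\in C^3$ and $\Gamma_c$ has surface measure zero.

### 2.3. The extended variable and the loss

A network defines $v(x,t)=\tilde v(x,t,z(x,t))$, and we also write $v\in\mathcal H$. The choice $z=\chi:=\operatorname{sign}\phi$ is always allowed. The choice $z=|\phi|$ is allowed when $h_D=0$.

In both cases $v$ belongs to the space $\mathcal C$ of functions that agree in $Q^\pm$ with some $v^\pm\in C^2(\mathbb R^{d+1})$. Derivatives of piecewise defined functions are taken in the open phases. With $P=\partial_t-\beta\Delta$, set

$$Rv=\big(Pv,\ v|_\Sigma,\ v(\cdot,0),\ [\beta\nabla v\cdot\mathbf n],\ [v]\big),\qquad y=(f,g,u_0,h_N,h_D).$$

Let $\mu_1,\dots,\mu_5$ be probability measures on $Q,\Sigma,\Omega,\Gamma,\Gamma$. Their densities with respect to volume or surface measure are bounded above and below by positive constants. For each $i$, draw $N_i$ independent points $s_{ij}$ from $\mu_i$, and put $N=\min_iN_i$. The two interface samples may coincide. Define

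$$\|y\|_\mu^2=\sum_i\int|a_iy_i|^2d\mu_i,\qquad\|y\|_N^2=\sum_i\frac1{N_i}\sum_j|(a_iy_i)(s_{ij})|^2,$$

$$\mathcal L(v)=\|Rv-y\|_\mu^2,\qquad\ell(v)=\|Rv-y\|_N^2.$$

The loss implemented in [1] is $\ell$ with all $a_i=1$. When $z=\chi$, we also allow $a_4=|\nu_x|$. For regular motion these two losses are equivalent. The only assumption on the data is $\|y\|_\mu<\infty$. Fixed positive penalty factors would change only the constants below.

We call a loss *augmented* if all $a_i=1$ and further components are appended to $R$ and $y$ so that

$$\mathcal L(v)\ge c\big(\|v-g\|_{H^1(\Sigma)}^2+\|[v]-h_D\|_{H^1(\Gamma)}^2\big),\qquad c>0.$$

Each new component of $R$ must be a linear combination, with bounded coefficients, of derivatives of $\tilde v$ of order at most two. The loss analyzed in [1] is of this type. For an augmented loss with $z=\chi$, we also assume $\omega>0$ on $\Gamma(0)$ and $\Gamma(T)$.

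## 3. Error analysis

We write $\|\cdot\|_E$ for the $L^2(E)$ norm. Constants in $\lesssim$ depend on $\Omega,T,\beta^\pm,K$, the density bounds and fixed cutoff functions. When (H2), regular motion or an augmented loss is assumed, they may also depend on the quantities in that assumption. They never depend on $\mathcal H$, $N$ or $y$.

We use two classical results.

- **Lions' theorem** [9, Chapter 3]. For a measurable coefficient $\beta$ bounded above and below by positive constants, the problem $w_t-\nabla\cdot(\beta\nabla w)=G\in L^2(H^{-1})$, $w(0)\in L^2$, has a unique solution in $L^2(H_0^1)\cap H^1(H^{-1})\subset C(L^2)$. The solution depends boundedly on the data.
- **Nečas' estimate** [12], [11, Theorem 4.24]. If $w\in H_0^1(\Omega)$ and $\Delta w\in L^2(\Omega)$, then the outer normal derivative satisfies $\|\partial_nw\|_{\partial\Omega}\lesssim\|\Delta w\|_\Omega$.

Choose $\tau,r>0$ so small that the two lower bounds in (H1) hold, with $2K$ in place of $K$, for $t\in I=(-\tau,T+\tau)$, and that $\phi\ge1/(4K)$ where $\rho<3r$. If the motion is regular, choose $\tau$ so that it remains regular on $\overline I$. Define $Q_\tau,Q_\tau^\pm,\Gamma_\tau$ using $I$ in place of $(0,T)$. Unlabelled norms are $L^2(Q_\tau)$ norms. Fix a smooth cutoff $\zeta_0(x)$ equal to one where $\rho\le r$ and to zero where $\rho\ge2r$.

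### 3.1. Stability estimates

For $F\in L^2(Q_\tau)$, let $\psi=\psi_F\in L^2(I;H_0^1(\Omega))$ solve

$$-\psi_t-\nabla\cdot(\beta\nabla\psi)=F,\qquad\psi(T+\tau)=0.\tag{3.1}$$

By Lions' theorem, $\sup_t\|\psi(t)\|_\Omega+\|\nabla\psi\|\lesssim\|F\|$. The next proof uses the classical method of tangential differentiation, with vector fields that are allowed to degenerate.

**Lemma 3.1.** *For each nonnegative $\zeta\in C_c^\infty(Q_\tau)$,*

$$\|\zeta\omega\psi_t\|+\|\zeta(\omega+|\phi|)\nabla^2\psi\|\lesssim\|F\|.$$

*Proof.* **Step 1: regularization.** Let $\phi_j$ and $F_j$ be mollifications of $\phi$ and $F$. Put $\beta_j=b_j(\phi_j)$, where $b_j$ is smooth, takes values between $\beta^-$ and $\beta^+$, and satisfies $b_j(s)=\beta^\pm$ for $\pm s\ge1/j$. The corresponding solutions $\psi_j$ are smooth in $Q_\tau$.

Since $(\beta_j-\beta)\nabla\psi\to0$ in $L^2$, the energy estimate gives $\psi_j\to\psi$ in $L^2(H_0^1)$. On each compact subset of a phase, $\beta_j=\beta$ for large $j$. Interior estimates for the heat equation then give $L^2$ convergence of $\partial_t\psi_j$ and $\nabla^2\psi_j$ there. In Steps 2 and 3 we prove uniform bounds for the regularized problems and omit the index $j$.

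**Step 2: the time derivative.** Consider

$$Z=c\,\partial_t+b\cdot\nabla,\qquad c=\zeta^2\omega^2,\qquad b=-\zeta^2\phi_t\nabla\phi.$$

Then $Z\phi=0$, and hence $Z\beta=0$. Also $|b|+|\nabla c|\lesssim\zeta\omega$ and $|c_t|+|\nabla b|\lesssim1$. Testing (3.1) with $Z\psi$ gives

$$\int c\psi_t^2=-\int\psi_t\,b\cdot\nabla\psi-\int FZ\psi+\int\beta\nabla\psi\cdot\Big(Z\nabla\psi+\psi_t\nabla c+\sum_k\partial_k\psi\,\nabla b_k\Big).$$

Because $Z\beta=0$,

$$\int\beta\nabla\psi\cdot Z\nabla\psi=-\frac12\int\beta\,(c_t+\nabla\cdot b)|\nabla\psi|^2.$$

It follows that $\|\zeta\omega\psi_t\|^2\lesssim\|\zeta\omega\psi_t\|\|F\|+\|F\|^2$, so $\|\zeta\omega\psi_t\|\lesssim\|F\|$.

**Step 3: the Hessian with weight $\omega$.** Write $\phi_i=\partial_i\phi$, and put $V=\zeta(\phi_i\partial_k-\phi_k\partial_i)$ and $w=V\psi$. Again $V\beta=0$, and the coefficients of $V$ have bounded gradients. Testing with $Vw$ and using Step 2,

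$$\Big|\int\beta\nabla\psi\cdot\nabla Vw\Big|=\Big|\int(F+\psi_t)Vw\Big|\lesssim\|F\|\|\nabla w\|.$$

On the left, commute $\nabla$ with $V$, integrate $V$ by parts, and commute once more. The integral becomes $-\int\beta|\nabla w|^2+O(\|\nabla\psi\|\|\nabla w\|)$. Hence $\|\nabla w\|\lesssim\|F\|$.

With $H=\nabla^2\psi$ and $E_{ikl}=\phi_iH_{kl}-\phi_kH_{il}$, this gives $\|\zeta E_{ikl}\|\lesssim\|F\|$. Since $H$ is symmetric,

$$\omega^2|H|^2=|H\nabla\phi|^2+\frac12\sum_{i,k,l}E_{ikl}^2,\qquad(H\nabla\phi)_i=\phi_i\Delta\psi-\sum_kE_{ikk}.$$

Now let $j\to\infty$. The bounds for $\zeta\omega\psi_t$ and $\zeta E_{ikl}$ persist, and $\beta\Delta\psi=-\psi_t-F$ in each phase. Therefore $\|\zeta\omega\nabla^2\psi\|\lesssim\|F\|$.

**Step 4: the Hessian with weight $|\phi|$.** The function $m=\zeta(|\phi|-\varepsilon)_+$ is Lipschitz uniformly in $\varepsilon$ and has compact support away from $\Gamma_\tau$. Differentiate the heat equation in $x_l$ and test with $m^2\partial_l\psi$. This gives $\|m\nabla^2\psi\|\lesssim\|\nabla\psi\|+\|F\|$. Let $\varepsilon\to0$. ∎

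Fix one phase $U=Q_\tau^\pm$ and a sign $\sigma\in\{1,-1\}$, and define

$$[\![w]\!]=\|w\|_U+\|\nabla w\|_U+\|(\omega+|\phi|)\nabla^2w\|_U+\|\sigma w_t-\beta\Delta w\|_U.$$

**Lemma 3.2.** *Suppose that $[\![w]\!]<\infty$ and that $w$ vanishes outside a compact subset of $Q_\tau$. Then $w$ is a limit, in this norm, of restrictions of functions in $C_c^\infty(Q_\tau)$. The traces $w$ and $\nabla w\cdot\nu_x$ extend by continuity to such $w$, and*

$$\|w\|_{\Gamma_\tau}+\|\nabla w\cdot\nu_x\|_{\Gamma_\tau}\lesssim[\![w]\!].\tag{3.2}$$

*The second trace vanishes almost everywhere on $\{\omega=0\}$.*

*Proof.* First let $w$ be smooth. The divergence theorem in $U$, applied to the space-time fields $(w^2\nabla\phi,0)$ and $(|\nabla w|^2\nabla\phi,0)$, gives

$$\||\nu_x|w\|_{\Gamma_\tau}\lesssim\|w\|_U+\|\nabla w\|_U,\qquad\||\nu_x|\nabla w\|_{\Gamma_\tau}\lesssim[\![w]\!].\tag{3.3}$$

The field $\phi_t(-2\sigma\beta w\nabla w,\ w^2)$ has divergence

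$$2\sigma\phi_tw(\sigma w_t-\beta\Delta w)+O(w^2+|\nabla w|^2).$$

Its normal component is $|D\phi|\nu_t^2w^2-2\sigma\beta\phi_tw\nabla w\cdot\nu_x$. Hence

$$\|\nu_tw\|_{\Gamma_\tau}^2\lesssim[\![w]\!]^2+\|w\|_{\Gamma_\tau}[\![w]\!].$$

Together with (3.3) and $|\nu_x|^2+\nu_t^2=1$, this proves (3.2) for smooth $w$.

It remains to prove the approximation statement. Multiplication by smooth cutoffs is bounded in $[\![\cdot]\!]$, so we may use a partition of unity. Pieces supported away from $\Gamma_\tau$ can be mollified. Every other piece may be assumed to be supported in a small ball near which $\pm e\cdot D\phi\ge c_0>0$, for a fixed unit vector $e\in\mathbb R^{d+1}$.

Put $w_\varepsilon=w(\cdot+\varepsilon e)$ and $\varpi=\omega+|\phi|$. At points of $U$ near the ball, $|\phi(\cdot+\varepsilon e)|\ge c_0\varepsilon$. Since $\varpi$ is Lipschitz, the quotient $\varpi/\varpi(\cdot+\varepsilon e)$ is therefore uniformly bounded, and it tends to one pointwise. Continuity of translations in $L^2$ and dominated convergence give $[\![w_\varepsilon-w]\!]\to0$.

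Finally, $w_\varepsilon$ has two space derivatives and one time derivative in $L^2$ up to and slightly across $\Gamma_\tau$. It can thus be approximated by mollification. The last assertion of the lemma holds for smooth functions and passes to the limit. ∎

**Lemma 3.3.** *The two one-sided traces of $\psi_F$ on $\Gamma_\tau$ agree, and so do those of $q=q_F:=\beta\nabla\psi_F\cdot\nu_x$. If $F\in L^2(Q)$ is extended by zero, then*

$$\|\psi\|_Q+\|\psi(0)\|_\Omega+\|\partial_n\psi\|_\Sigma+\|\psi\|_\Gamma+\|q\|_\Gamma\lesssim\|F\|_Q.\tag{3.4}$$

*For such $F$, and for $v$ equal in $Q^\pm$ to functions $v^\pm\in H^1(Q)$,*

$$\int_QvF=\int_Q(v_t\psi+\beta\nabla v\cdot\nabla\psi)+\int_\Omega v(0)\psi(0)-\int_\Sigma\beta^+v\,\partial_n\psi+\int_\Gamma[v](\nu_t\psi+q).\tag{3.5}$$

*Proof.* By Lemma 3.1, we can apply Lemma 3.2 with $\sigma=-1$ to $\zeta\psi$. For $\xi\in C_c^1(Q_\tau)$, approximation gives

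$$\int_{Q_\tau^\pm}\nabla(\xi\psi)=\mp\int_{\Gamma_\tau}\xi\psi^\pm\nu_x,\qquad\int_{Q_\tau^\pm}(\xi_t\psi+\beta\nabla\xi\cdot\nabla\psi-\xi F)=\mp\int_{\Gamma_\tau}\xi(\nu_t\psi^\pm+q^\pm).\tag{3.6}$$

Add over the two phases. The left sides sum to zero, because $\psi\in L^2(H^1)$ solves (3.1). Hence $\nu_x[\psi]=0$ and $\nu_t[\psi]+[q]=0$. Where $\nu_x\ne0$, both jumps vanish. Where $\nu_x=0$, we have $q^\pm=0$ and $|\nu_t|=1$, so they vanish there too.

If $F$ is supported in $\overline Q$, then $\psi=0$ for $t\ge T$. Multiply $\psi$ by a spatial cutoff equal to one on $\{\rho\le2r\}$ and supported in $\{\rho<3r\}$. The product solves a backward heat equation with constant coefficient, zero boundary and final values, and a source of norm $O(\|F\|_Q)$. Its time derivative and Laplacian are therefore $O(\|F\|_Q)$ in $L^2$. Nečas' estimate and (3.2) now give (3.4).

By density, it suffices to prove (3.5) for smooth $v^\pm$. For $\zeta_0v$ it is the usual Green formula. For $(1-\zeta_0)v$, use (3.6) with time cutoffs tending to $1_{(0,T)}$. The initial term converges because $\psi\in C(L^2)$ and, as $\Gamma(0)$ is null, $v(t)\to v(0)$ in $L^2(\Omega)$. ∎

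Let $\mathcal Y$ be the space of data with finite norm

$$\|y\|_{\mathcal Y}^2=\|f\|_Q^2+\|g\|_\Sigma^2+\|u_0\|_\Omega^2+\||\nu_x|h_N\|_\Gamma^2+\|h_D\|_\Gamma^2.$$

For all our losses, $\|y\|_{\mathcal Y}\lesssim\|y\|_\mu$. Following the transposition method of [9], we define the solution $u=\mathcal Sy$ of (1.1) by requiring

$$\int_QuF=\int_Qf\psi+\int_\Omega u_0\psi(0)-\int_\Sigma\beta^+g\,\partial_n\psi-\int_\Gamma|\nu_x|h_N\psi+\int_\Gamma h_D(\nu_t\psi+q)\tag{3.7}$$

for every $F\in L^2(Q)$. By (3.4), there is exactly one such $u\in L^2(Q)$, and $\|u\|_Q\lesssim\|y\|_{\mathcal Y}$. A further spatial integration by parts in (3.5) shows that

$$\mathcal SRv=v\qquad(v\in\mathcal C).\tag{3.8}$$

The next lemma identifies $\mathcal Sy$ with the usual weak solution, and in particular with the solution considered in [1]. Note that $|\nu_x|\,dS=d\sigma_t\,dt$, where $d\sigma_t$ is the area element of $\Gamma(t)$.

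**Lemma 3.4.** *Let $y\in\mathcal Y$ with $h_N\in L^2(\Gamma)$. Suppose that $w$ equals $w^\pm\in H^1(Q)$ in $Q^\pm$, with $w|_\Sigma=g$ and $[w]=h_D$. Then $\mathcal Sy=w+u_1$, where $u_1$ is the solution in Lions' sense of*

$$\int_0^T\langle\partial_tu_1,\xi\rangle+\int_Q\beta\nabla u_1\cdot\nabla\xi=\int_Q(f\xi-w_t\xi-\beta\nabla w\cdot\nabla\xi)-\int_\Gamma|\nu_x|h_N\xi$$

*for all $\xi\in L^2(H_0^1)$, with $u_1(0)=u_0-w(0)$. Moreover,*

$$\|\nabla\mathcal Sy\|_Q\lesssim\|y\|_{\mathcal Y}+\|h_N\|_\Gamma+\|w^+\|_{H^1(Q)}+\|w^-\|_{H^1(Q)}.$$

*Proof.* By the first inequality in (3.3), the trace $|\nu_x|\xi$ is defined and bounded on $L^2(H_0^1)$. For $\xi=\psi$ it agrees with the earlier trace, since both satisfy the first identity in (3.6). Lions' theorem gives $u_1$ and the estimate. Take $\xi=\psi_F$ and add (3.5) for $w$. The result is (3.7) for $w+u_1$. ∎

Solutions need not be assumed smooth at a topological change, because of the following density statement. Put $\mathcal C_z=\{v_1+zv_2:v_1,v_2\in C^2(\mathbb R^{d+1})\}$, so that $\mathcal C_\chi=\mathcal C$.

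**Lemma 3.5.** *The space $R\mathcal C$ is dense in $\mathcal Y$. If the motion is regular, $R\mathcal C_{|\phi|}$ is dense in $\mathcal Y\cap\{h_D=0\}$.*

*Proof.* We first approximate $(f,0,0,0,0)$ with $f\in C_c^\infty(Q)$. Let $u$ solve the forward problem on $Q_\tau$ with source $f$ and zero initial and boundary values. It vanishes for $t\le t_0$, for some $t_0>0$. Choose $\vartheta\in C_c^\infty(I)$ equal to one on $[0,T]$, and split $\vartheta u$ by means of $\zeta_0$.

The function $w=\vartheta\zeta_0u$ satisfies $w\in L^2(H_0^1)$ and $Pw\in L^2$. Localize it in Lipschitz charts of $\partial\Omega$, translate the argument into $\Omega$, and mollify. This gives smooth $w_j$, vanishing near $\Gamma$, with $w_j\to w$ in $L^2(H^1)$ and $Pw_j\to Pw$ in $L^2$. Their traces on $\Sigma$ tend to zero.

For $\vartheta(1-\zeta_0)u$, apply Lemmas 3.1 and 3.2 with time reversed, and approximate separately in the two phases. The interior residuals converge. Both jumps tend to zero in $\mathcal Y$, by (3.2) and the first assertion of Lemma 3.3.

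For regular motion, this second approximation can be made in $\mathcal C_{|\phi|}$. Indeed, Lemma 3.1 then gives two space derivatives and one time derivative in $L^2$ on each side. Localize, and use coordinates $(x',s,t)$ with $s=\phi$. After mollifying a piece $w$ in $(x',t)$, the function $b=\frac12[\partial_sw]$ is smooth. Since $[w]=0$, the function $w-|s|b$ has the same derivatives in $L^2$ across $s=0$ and can be mollified. Multiply by a cutoff and return to the original coordinates.

In either case, multiply the approximations by a time cutoff that vanishes near $t=0$ and equals one for $t\ge t_0$. This removes the initial trace and preserves the convergence. Thus the closure of the range contains $(f,0,0,0,0)$ for every $f\in L^2(Q)$, and we may now disregard the first component.

Smooth functions supported away from $\{\phi=0\}$ give dense sets of data $g$ and $u_0$ separately, since $\Gamma(0)$ is null. For $\xi\in C_c^\infty(Q)$,

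$$R(\xi|\phi|)=(\,\cdot\,,0,0,(\beta^++\beta^-)\omega\xi,0).$$

These flux data are dense in $L^2(|\nu_x|^2dS)$. Finally, for $z=\chi$, the functions $\xi1_{Q^+}$ give a dense set of jumps $h_D$. ∎

**Theorem 3.6 (Stability).** *Let $\alpha=1$ in general, and $\alpha=1/2$ under (H2). For $y\in\mathcal Y$ and $u=\mathcal Sy$,*

$$\|u\|_Q+\|(\rho|\phi|)^\alpha\nabla u\|_Q\lesssim\|y\|_{\mathcal Y}.\tag{3.9}$$

*If $h_D=0$ and $h_N\in L^2(\Gamma)$, then also*

$$\|\rho^\alpha\nabla u\|_Q\lesssim\|y\|_{\mathcal Y}+\|h_N\|_\Gamma.\tag{3.10}$$

*Proof.* The $L^2$ bound is already known. By weak lower semicontinuity, it suffices to prove each gradient bound for a dense set of data.

**Step 1: the case $\alpha=1$.** For (3.9) we may take $u\in\mathcal C$, by Lemma 3.5 and (3.8). The Lipschitz function $m=\rho|\phi|$ vanishes on $\Sigma\cup\Gamma$. Multiplying $Pu$ by $m^2u$ and integrating in each phase gives

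$$\|m\nabla u\|_Q\lesssim\|u\|_Q+\|Pu\|_Q+\|u(0)\|_\Omega.$$

If $h_D=0$, we may take $g$ to be the trace of a smooth function and $h_N\in L^2(\Gamma)$. By Lemma 3.4, $u$ is then a weak solution in $L^2(H^1)$. Let $m\ge0$ be Lipschitz and vanish on $\Sigma$, with $m+|\nabla m|+|\partial_t(m^2)|\lesssim1$. Test with $m^2u$, and bound the flux term by applying (3.3) to $mu$. We obtain

$$\|m\nabla u\|_Q\lesssim\|u\|_Q+\|f\|_Q+\|u_0\|_\Omega+\|mh_N\|_\Gamma.$$

The choice $m=\rho$ proves (3.10) with $\alpha=1$.

We may also take $m=\rho\kappa$, where $\kappa=(\omega^4+\phi^2+\varepsilon)^{1/4}$, because

$$|\nabla\kappa|\lesssim\frac{\omega^3+|\phi|\omega}{\kappa^3}\lesssim1,\qquad|\partial_t(\kappa^2)|\lesssim\frac{\omega^3+|\phi|}{\kappa^2}\lesssim1.$$

We have $\kappa\ge|\phi|^{1/2}$, and $\kappa\to\omega$ on $\Gamma$ as $\varepsilon\to0$. Hence

$$\|\rho|\phi|^{1/2}\nabla u\|_Q\lesssim\|y\|_{\mathcal Y}\qquad\text{for all }y\in\mathcal Y\text{ with }h_D=0.\tag{3.11}$$

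From now on assume (H2).

**Step 2: the outer boundary.** If the exterior balls have radius $r_0$, then $\rho+r_0$ is the infimum of the distances to their centres. Hence $\Delta\rho\le C$ in distributions. Test this inequality with $\xi\min(\rho/\varepsilon,1)$ and let $\varepsilon\to0$. For nonnegative $\xi\in C^1(\overline\Omega)$ we get

$$-\int_\Omega\nabla\xi\cdot\nabla\rho\lesssim\int_\Omega\xi+\int_{\partial\Omega}\xi.$$

For $u\in\mathcal C$, multiply $Pu$ by $\zeta_0^2\rho u$, integrate, and use the last inequality with $\xi=\zeta_0^2u^2$. The result is

$$\|\zeta_0\rho^{1/2}\nabla u\|_Q\lesssim\|u\|_Q+\|Pu\|_Q+\|u(0)\|_\Omega+\|u\|_\Sigma\lesssim\|y\|_{\mathcal Y}.$$

This extends to all $y$ by Lemma 3.5. It proves (3.10), and it proves (3.9) on $\{\rho\le r\}$.

**Step 3: reduction at the interface.** Since $\Gamma_c$ is null, $y_2=(0,0,0,\nu_th_D/|\nu_x|,h_D)$ is well defined, and $\|y_2\|_{\mathcal Y}\lesssim\|h_D\|_\Gamma$. Estimate (3.11) applies to $y-y_2$. It remains to treat $u_2=\mathcal Sy_2$, which by (3.7) satisfies $\int_Qu_2F=\int_\Gamma h_Dq_F$.

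Fix $0\le\zeta\in C_c^\infty(Q_\tau)$ equal to one on $\{\rho\ge r\}\times[0,T]$. Define a bounded operator $A:L^2(\Gamma_\tau)\to L^2(Q_\tau)$ through its adjoint,

$$A^*F=\zeta|D\phi|^{1/2}q_F.$$

Then $u_2=Ak$ in $Q$, with $k=|D\phi|^{-1/2}h_D1_\Gamma$. Taking $\psi\in C_c^\infty(Q_\tau^\pm)$ shows that $P(Ak)=0$ in both phases, for every $k$. Testing this equation with $\zeta^2(|\phi|-\varepsilon)_+^2Ak$ and letting $\varepsilon\to0$ gives

$$\|\zeta\phi\nabla Ak\|\lesssim\|Ak\|.\tag{3.12}$$

**Step 4: an energy bound for $AA^*$.** We claim that

$$\|\nabla AA^*F\|\lesssim\|F\|.\tag{3.13}$$

Let $G$ be a smooth vector field with compact support in $Q_\tau^+\cup Q_\tau^-$. Let $\psi',q'$ correspond to $F'=\nabla\cdot G$, so that $\|\psi'\|_{L^2(H^1)}\lesssim\|G\|$. Put $b=\zeta^2\nabla\phi$ and $W=b\cdot\nabla\psi_F$. By Lemmas 3.1 and 3.3,

$$\|\nabla W\|\lesssim\|F\|,\qquad[W]=\gamma\,\zeta^2|D\phi|\,q_F,\qquad\gamma=1/\beta^+-1/\beta^-\ne0.$$

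Multiply $F'=-\psi'_t-\beta\Delta\psi'$ by $W$ and integrate by parts in space in each phase, as Lemma 3.2 permits. This gives

$$\gamma\int(AA^*F)F'=\int_{\Gamma_\tau}[W]q'=\int WF'-\int\beta\nabla W\cdot\nabla\psi'+\int W\psi'_t.$$

The first two terms on the right are $O(\|F\|\|G\|)$. For the third, use the regularized functions of Lemma 3.1, which satisfy

$$\int(b\cdot\nabla\psi)\psi'_t=\int\psi_t\,b\cdot\nabla\psi'-\int\psi'\,b_t\cdot\nabla\psi+\int\psi_t\,\psi'\,\nabla\cdot b.$$

Here too the first two terms are $O(\|F\|\|G\|)$. If $\phi\in C^3$, so is the last, because $\|\psi_t\|_{L^2(H^{-1})}\lesssim\|F\|$ and $\nabla\cdot b$ is Lipschitz. If the motion is regular, use instead $\|\zeta\psi_t\|\lesssim\|F\|$. That bound follows from Step 2 of Lemma 3.1 near the interface and from interior estimates elsewhere.

When the regularization is removed, $\nabla\psi$ converges strongly and $b\psi'_t$ converges weakly in $L^2$. The bound therefore passes to the limit. Taking the supremum over $G$ proves (3.13).

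**Step 5: interpolation.** We finish with a standard almost-orthogonality argument. Let $k_j$, $j\in\mathbb Z$, be the spectral projection of $k$ for $A^*A$ on $(4^{-j-1},4^{-j}]$. Then $Ak=\sum_jAk_j$ and $\|Ak_j\|\le2^{-j}\|k_j\|_{\Gamma_\tau}$. Moreover, $k_j=A^*F_j$, where $F_j=A(A^*A)^{-1}k_j$ has norm at most $2^{j+1}\|k_j\|_{\Gamma_\tau}$. By (3.12) and (3.13),

$$\|\zeta\phi\nabla Ak_j\|\lesssim2^{-j}\|k_j\|_{\Gamma_\tau},\qquad\|\nabla Ak_j\|\lesssim2^j\|k_j\|_{\Gamma_\tau}.$$

Expand the square below, and in each cross term place the weight on the factor with the larger index:

$$\int\zeta|\phi||\nabla Ak|^2\lesssim\sum_{j,l}2^{-|j-l|}\|k_j\|_{\Gamma_\tau}\|k_l\|_{\Gamma_\tau}\lesssim\|k\|_{\Gamma_\tau}^2.$$

This is the required estimate for $u_2$ on $\{\rho\ge r\}$. ∎

### 3.2. Error analysis of the XI-PINN method

With $\alpha$ as in Theorem 3.6, define

$$\|e\|_*^2=\|e\|_Q^2+\|m\nabla e\|_Q^2,\qquad m=\begin{cases}(\rho|\phi|)^\alpha&\text{for the unaugmented loss with }z=\chi,\\ \rho^\alpha&\text{for the unaugmented loss with }z=|\phi|,\\ 1&\text{for an augmented loss.}\end{cases}$$

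Let $\hat v\in\mathcal H$ be the measurable output of any training procedure. The three components of its error are

$$\mathcal E_{\rm approx}=\min_{v\in\mathcal H}\mathcal L(v),\qquad\mathcal E_{\rm opt}=\ell(\hat v)-\min_{v\in\mathcal H}\ell(v),$$

$$\mathcal E_{\rm stat}=\sup_{v,w\in\mathcal H}\big(\|R(v-w)\|_\mu^2-8\|R(v-w)\|_N^2\big)\ge0.$$

The last quantity replaces $\sup_v|\mathcal L(v)-\ell(v)|$ of [1]. It does not involve the data.

**Theorem 3.7.** *For every sample and every $w\in\mathcal H$,*

$$\|u-\hat v\|_*^2\lesssim\mathcal L(\hat v)\le2\mathcal L(w)+64\,\ell(w)+32\,\mathcal E_{\rm opt}+2\,\mathcal E_{\rm stat}.$$

*Proof.* By (3.8), $u-\hat v=\mathcal S(y-R\hat v)$. For an unaugmented loss, the first inequality is Theorem 3.6.

For an augmented loss, $\mathcal L(\hat v)$ controls the $H^1$ norms of the two Dirichlet residuals. Each has a bounded extension to $H^1(Q)$ supported near its own surface. For $\Gamma$ this is needed only when $z=\chi$. In that case $\omega>0$ on $\Gamma(0)$ and $\Gamma(T)$, so $\Gamma$ is a $C^2$ subdomain of $\Gamma_\tau$ and the extension exists. Apply Lemma 3.4 with $w^+$ equal to the sum of these extensions and $w^-=0$.

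For the second inequality,

$$\mathcal L(\hat v)\le2\mathcal L(w)+16\|R(\hat v-w)\|_N^2+2\mathcal E_{\rm stat}\le2\mathcal L(w)+32\big(\ell(\hat v)+\ell(w)\big)+2\mathcal E_{\rm stat},$$

and $\ell(\hat v)\le\ell(w)+\mathcal E_{\rm opt}$. ∎

Let $\widetilde Q$ be a closed box containing $\overline Q\times[-K,K]$. By the chain rule, each component of $\tilde v\mapsto Rv$ is bounded from $C^2(\widetilde Q)$ to the supremum norm.

**Theorem 3.8.** *Consider the unaugmented loss. Suppose that the motion is regular, or that $z=\chi$ and $a_4=|\nu_x|$. Then, for all admissible data and every fixed depth, $\mathcal E_{\rm approx}\to0$ as $N_\theta,B\to\infty$.*

*Proof.* In these cases $\|\cdot\|_\mu$ and $\|\cdot\|_{\mathcal Y}$ are equivalent. By Lemma 3.5, some $v_1+zv_2\in\mathcal C_z$ has arbitrarily small loss. The function $(x,t,z)\mapsto v_1+zv_2$ lies in $C^2(\widetilde Q)$, and tanh networks with one hidden layer are dense in this space [6, Theorem 3]. More layers can be appended, because $\varepsilon^{-1}\tanh(\varepsilon s)\to s$ in $C^2$ on bounded intervals. ∎

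For the statistical error we need an inverse inequality that is uniform over $\mathcal H-\mathcal H$, including near degenerate parameters. Deriving such uniformity from finite generation of an ideal is an idea from the theory of Bautin ideals; see Françoise and Yomdin [3]. We use that the local ring $(\mathcal O,\mathfrak m)$ of real-analytic germs at a point is Noetherian [4]. We also use Krull's intersection theorem, which gives $\bigcap_n(J+\mathfrak m^n)=J$ for every ideal $J\subset\mathcal O$.

**Lemma 3.9.** *Let $X$ be a real Banach space, and let $|\cdot|$ be a continuous seminorm on $X$ with kernel $X_0$. If $G:\mathbb R^k\to X$ is real analytic and $E\subset\mathbb R^k$ is compact, there is $C_*$ such that*

$$\operatorname{dist}_X(G(\theta),X_0)\le C_*|G(\theta)|\qquad(\theta\in E).$$

*Proof.* Passing to $X/X_0$, we may assume that $|\cdot|$ is a norm. If the assertion fails, there are $\theta_j\to\theta_0$ with $\|G(\theta_j)\|_X>j|G(\theta_j)|>0$.

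Let $J$ be the ideal of germs at $\theta_0$ generated by all $\lambda\circ G$, where $\lambda$ is a $|\cdot|$-continuous linear functional. Finitely many of them, $\lambda_1\circ G,\dots,\lambda_s\circ G$, generate $J$.

Take any $\lambda\in X^*$ and any $n$. The Taylor coefficients of $G$ at $\theta_0$ of order less than $n$ span a finite-dimensional space. By the Hahn–Banach theorem, some $|\cdot|$-continuous functional agrees with $\lambda$ on that space. Thus $\lambda\circ G\in J+\mathfrak m^n$ for all $n$, and so $\lambda\circ G\in J$. For large $j$, it follows that

$$|\lambda G(\theta_j)|\le C_\lambda\sum_i|\lambda_iG(\theta_j)|\le C_\lambda'|G(\theta_j)|.$$

The sequence $G(\theta_j)/|G(\theta_j)|$ is therefore weakly bounded. By the uniform boundedness principle it is bounded in $X$, a contradiction. ∎

Put

$$M=\sup_{\theta\in[-B,B]^p}\Big(\|\tilde v_\theta\|_{C^2(\widetilde Q)}+\sum_k\|\partial_{\theta_k}\tilde v_\theta\|_{C^2(\widetilde Q)}\Big).$$

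For fixed depth, the chain rule bounds $M$ by a polynomial in $N_\theta$ and $B$.

**Theorem 3.10.** *There is $C_{\mathcal H}$, independent of $N$ and of the data, such that*

$$\mathbb P(\mathcal E_{\rm stat}>0)+\mathbb E\,\mathcal E_{\rm stat}\le C_{\mathcal H}e^{-N/C_{\mathcal H}}.\tag{3.14}$$

*Moreover, for every $N$ and $0<\eta<1$, with probability at least $1-\eta$,*

$$\mathcal E_{\rm stat}\lesssim M^2\,\frac{N_\theta\log(3pBN)+\log(1/\eta)}{N}.\tag{3.15}$$

*Proof.* We use Chernoff's inequality. If $\overline Z$ is the mean of at least $N$ independent copies of a variable $Z\in[0,b]$, then

$$\mathbb P(\overline Z<\tfrac12\mathbb EZ)\le\exp\big(-N\,\mathbb EZ/(8b)\big).\tag{3.16}$$

Apply Lemma 3.9 with $X=C^3(\widetilde Q)$, $|\xi|=\|R\xi\|_\mu$, $E=\Theta^2$ and $G(\theta,\theta')=\tilde v_\theta-\tilde v_{\theta'}$. This map is analytic by Cauchy's estimates, since the network extends holomorphically to a complex neighbourhood of $\{\theta\}\times\widetilde Q$ for each $\theta$. The kernel $X_0$ is separable. Hence, almost surely, $\|R\xi\|_N=0$ for all $\xi\in X_0$ simultaneously.

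Modulo $X_0$, each difference $\tilde v-\tilde w$ is a multiple of an element of

$$\mathcal K=\{\xi:\|\xi\|_{C^3}\le C_*+1,\ \|R\xi\|_\mu=1\}.$$

This set is precompact in $C^2(\widetilde Q)$. Choose a finite net $\xi_1,\dots,\xi_n\in\mathcal K$ so fine that each $\xi\in\mathcal K$ has a net point with $\|R(\xi-\xi_j)\|_N\le1/\sqrt8$ for every sample.

Apply (3.16) to each component of each $R\xi_j$ that is not almost everywhere zero. Outside an event of probability $C_{\mathcal H}e^{-N/C_{\mathcal H}}$, we have $\|R\xi_j\|_N\ge1/\sqrt2$ for all $j$. Then $\|R\xi\|_N\ge1/\sqrt8$ on $\mathcal K$, so $\mathcal E_{\rm stat}=0$. Since always $\mathcal E_{\rm stat}\lesssim M^2$, enlarging $C_{\mathcal H}$ proves (3.14).

For (3.15), round each parameter towards zero to a multiple of $1/N$. This leaves at most $(3pBN)^{N_\theta}$ networks and changes each residual by $O(M/N)$ uniformly. By (3.16), $\mathbb EZ\le2\overline Z+8bs/N$ with probability at least $1-e^{-s}$. Apply this with $b\lesssim M^2$ to every component of every difference of rounded networks, and take a union bound. Returning to the original networks costs a factor two in each of the two squared norms, and an additive $O(M^2/N^2)$. This gives (3.15). ∎

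We can now state the main result.

**Theorem 3.11.** *Assume (H1), take any loss of Section 2.3, and let $u=\mathcal Sy$ with $\|y\|_\mu<\infty$. Then*

$$\mathbb E\|u-\hat v\|_*^2\lesssim\mathcal E_{\rm approx}+\mathbb E\,\mathcal E_{\rm opt}+\min\Big\{C_{\mathcal H}e^{-N/C_{\mathcal H}},\ \frac{M^2N_\theta\log(3pBN)}{N}\Big\}.$$

*If $0<\eta<1$ and $N\ge C_{\mathcal H}\log(2C_{\mathcal H}/\eta)$, then with probability at least $1-\eta$,*

$$\|u-\hat v\|_*^2\lesssim\eta^{-1}\mathcal E_{\rm approx}+\mathcal E_{\rm opt}.$$

*Proof.* In Theorem 3.7 take $w$ to minimize $\mathcal L$, so that $\mathbb E\,\ell(w)=\mathcal E_{\rm approx}$. For the first bound, use (3.14) and integrate the tail bound (3.15). For the second, use (3.14) and Markov's inequality for $\ell(w)$. ∎

**Remark.** Under the hypotheses of (1.2), the loss is augmented and $\|\cdot\|_*$ is the $L^2(0,T;H^1(\Omega))$ norm. The proof of [1, Theorem 3.2] bounds $\mathcal E_{\rm approx}$ by the $H^4$ term in (1.2). In that setting, Theorem 3.11 therefore improves the statistical term with no change of norm. In the cases of Theorem 3.8, it gives convergence for all $L^2$ data whenever $N_\theta,B\to\infty$, $\mathbb E\,\mathcal E_{\rm opt}\to0$ and $M^2N_\theta\log(3pBN)/N\to0$.

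We finally consider an approximate interface. Theorem 3.8 of [1] bounds its effect by $O(\delta^{1/2})$ in the energy norm, using the strip estimate $\|\nabla u\|_{S_\delta}\lesssim\delta^{1/2}$ from [8]. The Aubin–Nitsche argument and Lemma 3.1 double this order in $L^2$, with no regularity of the approximate interface.

**Theorem 3.12.** *Suppose that the motion is regular, $h_D=h_N=0$, and $g$ is the trace of an $H^1(Q)$ function. Let $\beta_\delta:Q\to\{\beta^+,\beta^-\}$ be measurable and equal to $\beta$ outside $S_\delta=Q\cap\{|\phi|<\delta\}$. For small $\delta$, the weak solution $u_\delta$ with coefficient $\beta_\delta$ and the same data satisfies*

$$\|u-u_\delta\|_Q\lesssim\delta^{1/2}\|\nabla u\|_{S_\delta}.$$

*Under the strip estimate, this is $O(\delta)$.*

*Proof.* Subtracting the weak formulations gives

$$\|\nabla(u_\delta-u)\|_Q\lesssim\|\nabla u\|_{S_\delta},\qquad\int_Q(u_\delta-u)F=\int_{S_\delta}(\beta-\beta_\delta)\nabla u_\delta\cdot\nabla\psi_F.$$

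For smooth $w$, apply the divergence theorem in a phase $U$ to $((\delta-|\phi|)_+|\nabla w|^2\nabla\phi,\,0)$. By (3.3),

$$\int_{U\cap\{|\phi|<\delta\}}\omega^2|\nabla w|^2\lesssim\delta\,[\![w]\!]^2.$$

For small $\delta$, $\omega$ is bounded below on $S_\delta$. Lemmas 3.1 and 3.2 therefore give $\|\nabla\psi_F\|_{S_\delta}\lesssim\delta^{1/2}\|F\|_Q$. Take $F=u_\delta-u$. ∎

## 4. Examples

In the first two examples, $\phi$ is modified away from $\overline Q$ so that its $C^2$ norm is finite.

**Example 1 (Admissible transitions).** Let $\phi=\phi_0(x)-t$, where $\phi_0\in C^2$, $\phi_0>T$ on $\partial\Omega$, and $\{\phi_0=0\}$ is null. Since $\phi_t=-1$, (H1) holds whatever the critical set of $\phi_0$ may be. For instance, take $\Omega=\{|x|<3\}$, $T=1$ and

$$\phi_0=(x_1^2-1)^2+x_2^2+\dots+x_d^2-\tfrac12.$$

Two inclusions merge at $t=1/2$ with unbounded normal velocity. If $\beta^+\ne\beta^-$, then (H2) holds as well.

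**Example 2 (The interface should be sampled in space-time).** Estimate (3.9) is false if $h_D$ is measured with $d\sigma_t\,dt$ in place of $dS$. Take $\Omega=\{|x|<2\}$, $T=1$ and $\phi=|x|^{2d}+\frac12-t$. Let $h_D=1_{\{|x|<\varepsilon\}}$, and let all other data vanish.

Use (3.7) with $\psi=(1-t)\xi(x)$ in $Q$, where $\xi\in C_c^\infty(\Omega)$ equals one for $|x|\le3/2$. Then $q=0$, and $\|u\|_Q^2\gtrsim\varepsilon^{2d}$. On the other hand,

$$\int_0^1\int_{\Gamma(t)}h_D^2\,d\sigma_t\,dt=\int_\Gamma|\nu_x|h_D^2\,dS\lesssim\varepsilon^{3d-1}=o(\varepsilon^{2d}).$$

**Example 3 (The weights are optimal).** Neither $\rho^{1/2}$ nor $|\phi|^{1/2}$ in Theorem 3.6 can be replaced by a smaller power. For $0\le\alpha<1/2$, the weighted trace inequality [9, Chapter 1] reads

$$\|w(\cdot,0)\|_{H^{1/2-\alpha}(\mathbb R^{d-1})}^2\le C_\alpha\int_{\mathbb R^{d-1}}\int_0^\infty s^{2\alpha}(w^2+|\nabla w|^2)\,ds\,dx'.$$

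Let the only nonzero datum be a smooth $g$ supported in a patch of $\Sigma$, or a smooth $h_D$ supported in a patch of $\Gamma\setminus\Gamma_c$. By Lemma 3.4, the solution attains this datum in the trace sense. After flattening the patch, a stability estimate with exponent $\alpha$ would bound the $L^2(H^{1/2-\alpha})$ norm of the datum by its $L^2$ norm. Rapidly oscillating data contradict this. In particular, the $L^2$ residuals of the implemented loss do not control the unweighted energy norm.

## 5. Conclusion

We have shown that the XI-PINN loss controls the error of parabolic transmission problems with $L^2$ data, including solution jumps, through all topological changes allowed by (H1). Under (H2) the gradient weight is optimal. For a fixed network class, the statistical error vanishes with probability tending to one exponentially fast.

Several questions remain. The constant $C_{\mathcal H}$ comes from a compactness argument, so the only explicit dependence on network size is that in (3.15). As in [1], the optimization error is a term in the estimate and is not itself analyzed. In the presence of critical points, we have proved $\mathcal E_{\rm approx}\to0$ for all data only for $z=\chi$ with the flux weight $|\nu_x|$. We do not know whether it holds for $z=|\phi|$ or without that weight.
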